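# Adversarial Plackett–Luce Dueling Bandits: The Price of Change Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the utilities of a Plackett–Luce model must change before the Borda regret of dueling bandits rises above $\sqrt{KT}$. For $K$ items, $T$ rounds and bounded utilities that switch $S$ times at unknown moments, the minimax regret against the Borda winner is
$$\tilde\Theta\big(\min\{\sqrt{KT}+S,\ K^{1/3}T^{2/3}\}\big).$$
Earlier algorithms give $\sqrt{SKT}$ in place of $\sqrt{KT}+S$. Our algorithm for the additive bound is not told $S$. It also tolerates adversarial perturbations in every round, and pays only for their squares. If the utilities are instead chosen afresh for each session of $L$ rounds, the minimax regret is $\tilde\Theta(\sqrt{KT}+(K/L)^{1/3}T^{2/3})$. These results settle the question of Saha, Koren and Mansour on when $\sqrt{KT}$ regret is possible with adversarial Plackett–Luce utilities. We also show that the additive bound fails under the usual transitivity assumptions alone.

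## 1 Introduction

In *dueling bandits* [19], a learner picks two of $K$ items in every round and learns only which one was preferred. The model suits recommendation, search and the evaluation of language models, where comparisons are easier to collect than scores. In these applications the standard description of a comparison is the Plackett–Luce model, known for pairs as the Bradley–Terry model. Its utilities rarely stay fixed, since tastes change and one user follows another.

Saha, Koren and Mansour [15] showed that for an arbitrary sequence of preference matrices the optimal regret against the Borda winner is $\tilde\Theta(K^{1/3}T^{2/3})$. This exceeds the rate $\sqrt{KT}$ of ordinary bandits because two good items may be distinguishable only through costly duels with bad ones. They asked whether $\sqrt{KT}$ becomes possible when every matrix is Plackett–Luce and the adversary chooses the utilities.

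With fixed utilities it is possible, because a duel between two items reveals which has the higher Borda score. With changing utilities this reasoning fails. The Borda gap of two items is their head-to-head advantage times a weight that depends on all other items, and the adversary can correlate the two factors over time. The known remedy is to track the current best item, which costs $\tilde O(\sqrt{SKT})$ for $S\ge1$ switches [14]. That bound loses a factor $\sqrt S$, and it no longer improves on $K^{1/3}T^{2/3}$ once $S\ge(T/K)^{1/3}$.

**Our contributions.** We find the minimax rates between the stationary and the fully adversarial case, up to logarithmic factors.

- We give an efficient algorithm with regret $\tilde O(\sqrt{KT}+\mathcal C)$. The *drift* $\mathcal C$ is unknown to the algorithm and is at most the number of switches. Thus $\tilde O(\sqrt{KT})$ regret survives $\sqrt{KT}$ arbitrary switches, together with adversarial perturbations of size $(K/T)^{1/4}$ to every utility in every round.
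- We prove a lower bound of $\Omega(\min\{\sqrt{KT}+S,K^{1/3}T^{2/3}\})$. So the answer to the question of [15] is negative for unrestricted utilities, and the threshold lies at $S\approx\sqrt{KT}$.
- For sessions of $L$ rounds with arbitrary utilities in each, we show that the rate is $\tilde\Theta(\sqrt{KT}+(K/L)^{1/3}T^{2/3})$. If regret is measured in utility, sessions of *constant* length already allow $O(\sqrt{KT\log T})$, although the best item is then not identifiable.
- We show that strong stochastic transitivity with the triangle inequality is not enough for an additive bound. That class forces regret $\Omega(\min\{\sqrt{ST},T^{2/3}\})$.

The upper bounds do not come from detecting switches. Replaying the winner of a duel earns a surplus quadratic in the gap between the two items. This surplus pays for estimation errors of second order, and for the variance caused by keeping one pair for a long time. What remains is the correlation between the gap and its weight. We estimate it over a long epoch using, in expectation, only logarithmically many duels with other items.

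**Related work.** For a linear link, adversarial utilities allow $\tilde O(\sqrt{KT})$ regret [1, 9]. Borda regret for generalized linear models with features of pairs has order $T^{2/3}$ [18].

The closest upper bounds are the dynamic regret bounds of Saha and Gupta [14]: $\tilde O(\sqrt{SKT})$ for $S$ switches and $\tilde O((KV)^{1/3}T^{2/3})$ for total variation $V$. For bounded utilities they also bound the regret studied here, by (1) below. Adaptive versions appear in [5, 16], and dynamic Borda regret for general matrices is studied in [14, 17]. A moving benchmark makes the factor $\sqrt S$ unavoidable [14]; our benchmark is the fixed one of [15]. Bounds that are additive in a corruption budget [13] do not cover switches, since one switch can amount to a corruption of order $T$.

Adversarial decision making is governed by the convex hull of the model class [8], and our lower bounds use this mixing principle. Mixing Bradley–Terry users also hides their average utility [10]. Aiyer and Shao [2] show that ranking by average utility with gap $\Delta$ needs $\Theta(\log(1/\Delta))$ comparisons per user.

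Our algorithm borrows several tools: sampling both items from one bandit learner [9, 15], log-barrier mirror descent [7], estimating power series by products of repeated comparisons (as in [2]), wavelet thresholding [6], and randomized multilevel debiasing [12]. Using the better of two samples to offset the variance of an online learner is an idea from learning with hints [4].

## 2 Problem Setup

There are $K\ge3$ items and $T\ge K$ rounds. An oblivious adversary chooses utilities $u_1,\dots,u_T\in[0,B]^K$, which define
$$P_t(i,j)=\frac{e^{u_t(i)}}{e^{u_t(i)}+e^{u_t(j)}},\qquad A_t(i,j):=2P_t(i,j)-1=\tanh\frac{u_t(i)-u_t(j)}2 .$$
In round $t$ the learner picks $x_t,y_t\in[K]$, possibly equal. It observes an outcome in $\{-1,1\}$ with mean $A_t(x_t,y_t)$, where $1$ means that $x_t$ won. As in [15], the Borda score and the regret are
$$b_t(i)=\frac1{K-1}\sum_{j\ne i}P_t(i,j),\qquad R_T=\max_i\sum_{t=1}^T\Big[b_t(i)-\tfrac12\big(b_t(x_t)+b_t(y_t)\big)\Big].$$
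We work with the centered score $s_t(i)=\frac1K\sum_jA_t(i,j)\in[-1,1]$ and its regret $R_T^s$. Then $R_T=\frac K{2(K-1)}R_T^s$.

The learner knows $K$, $T$ and $B$. The letters $c,C$ and the $O,\Omega$ notation stand for positive constants that depend only on $B$. A tilde hides powers of $\log T$.

**Definition 1.** For a sequence $v$, let $\mathrm{sw}(v)=|\{t:v_t\ne v_{t+1}\}|$. The *drift* of $u$ is
$$\mathcal C=\min_{v_1,\dots,v_T\in[0,B]^K}\Big\{\mathrm{sw}(v)+\sum_t\|u_t-v_t\|_\infty^2\Big\}.$$

Clearly $\mathcal C\le\mathrm{sw}(u)$. If time is cut into intervals on which $u$ has drifts $\mathcal C_e$, then $\sum_e\mathcal C_e\le\mathcal C$.

For the variation $V=\sum_t\|u_{t+1}-u_t\|_\infty$ of [3] we have $\mathcal C\le2V^{2/3}T^{1/3}$. To see this, reset $v_t$ to $u_t$ whenever their distance exceeds $(V/T)^{1/3}$.

We study two settings. In the *general setting* $u$ is arbitrary and the guarantee depends on $\mathcal C$. In the *session setting* time is cut into consecutive sessions of a known length $L$, the last possibly shorter, and $u$ is constant within each.

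## 3 General Plackett–Luce Dueling Bandits

This section presents Duel-Replay-Audit (DRA) and its $\tilde O(\sqrt{KT}+\mathcal C)$ regret bound.

### 3.1 The Duel-Replay-Audit Algorithm

Fix a pair $(x,y)$ and a utility vector $u$. Put $a=A(x,y)$ and $z_j=A(y,j)$. The addition formula for $\tanh$ gives $A(x,j)=(a+z_j)/(1+az_j)$, so
$$s(x)-s(y)=\frac aK\sum_j\frac{1-z_j^2}{1+az_j}=\sum_{r\ge1}w_r(u)\,a^r,\qquad w_r(u):=\frac1K\sum_j(1-z_j^2)(-z_j)^{r-1}.\tag{1}$$
Powers of $a$ can be estimated by dueling $x$ with $y$. The weights $w_r$ require duels with random items. We call these *audits*, and each may cost constant regret.

**Blocks.** Let $\theta=\tanh(B/2)$ and $\kappa=(1-\theta^2)/2$. Fix an integer $M\ge2$ such that $m:=2M+2$ satisfies $2m\theta^M\le\kappa/32$.

A *block* consists of $m$ consecutive rounds. One of them, the *anchor*, is chosen uniformly at random. There the learner plays $(x,y)$ and obtains $o_1$. The other rounds are used in the following order.

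1. *Duel.* Play $(x,y)$ for $M-1$ rounds, obtaining $o_2,\dots,o_M$.
2. *Replay.* Play $(x,x)$ if $o_2=1$, and $(y,y)$ otherwise.
3. *Audit.* If the block is audited, draw one uniform $j\in[K]$ and play $(y,j)$ for $M+1$ rounds, obtaining $o'_1,\dots,o'_{M+1}$. Otherwise play $(x,y)$ in these rounds.

For $r\in[M]$ the block yields
$$X_r=o_1o_2\cdots o_r\qquad\text{and, if audited,}\qquad W_r=(1-o_1'o_2')\prod_{l=3}^{r+1}(-o'_l).$$
In the analysis we regard $W_r$ as drawn in every block and seen only in audited ones.

**The audit estimator.** Consider $N$ blocks, where $N$ is a power of two, and put $\lambda=1+\log_2N$. The *Haar vectors* in $\mathbb R^N$ are the all-ones vector and one vector for each dyadic interval of length at least two. The latter equals $1$ on the left half of its interval, $-1$ on the right half and $0$ elsewhere. These vectors form an orthogonal basis. Writing $|h|$ for the size of the support, we have $\sum_h|h|=\lambda N$.

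An *audit plan* selects a Haar vector $h$ and a sample size $k\in\{1,2,4,\dots,|h|\}$ with probability
$$p(h,k)=\frac{|h|}{2\lambda Nk}.$$
It then draws blocks $n_1,\dots,n_k$ independently and uniformly from the support of $h$. The probabilities sum to at most one, and with the remaining probability the plan is empty.

Given scalars $X_n$ for all blocks and $W_n$ for the blocks of the plan, let
$$Y_l=\mathrm{soft}\Big(\frac1l\sum_{i=1}^lh(n_i)W_{n_i},\ \sqrt{32\lambda/l}\Big),\qquad \hat\Phi=\frac{Y_k-Y_{k/2}}{p(h,k)}\,\langle h,X\rangle.\tag{2}$$
Here $\mathrm{soft}(z,\rho)=\mathrm{sign}(z)(|z|-\rho)_+$ and $Y_{1/2}=0$. For the empty plan, $\hat\Phi=0$.

Finally, let $\mathrm{Br}(q',q)=\sum_i\big(\frac{q'(i)}{q(i)}-1-\log\frac{q'(i)}{q(i)}\big)$ be the Bregman divergence of the log-barrier.

> **Algorithm 1: Duel-Replay-Audit (DRA)**
>
> **Input:** number of blocks $N$ and learning rate $\eta$. Let $q_1$ be uniform on $[K]$.
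>
> **For** each epoch $e=1,2,\dots$ of $mN$ rounds:
>
> 1. Draw $x,y\sim q_e$ independently.
> 2. *Match.* Draw an audit plan. Play $N$ blocks with the pair $(x,y)$, auditing those in the plan. For each $r\in[M]$, compute $\hat\Phi_r$ by (2) from the values $X_{n,r},W_{n,r}$ of the blocks $n$. Set
> $$\hat D=m\sum_{r=1}^M\hat\Phi_r+\frac\kappa8\sum_{n=1}^NX_{n,2}.$$
> 3. Let $\tilde D$ be $\hat D$ clipped to $[-\frac1{2\eta},\frac1{2\eta}]$. Update over the probability simplex:
> $$q_{e+1}=\arg\max_q\Big\{\eta\tilde D\,\frac{q(x)}{q_e(x)}-\mathrm{Br}(q,q_e)\Big\}.$$
>
> In a final incomplete epoch, play $(x,y)$ throughout and set $\hat D=0$.

The update is a one-dimensional search for a Lagrange multiplier.

**Theorem 2.** *Let $N$ be the largest power of two not exceeding $\max\{1,\sqrt{T/K}/\log T\}$. Let $\eta=c_0/(N\lambda^3)$, where $c_0=c_0(B)>0$ is small enough. For every utility sequence, DRA satisfies*
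$$\mathbf E[R_T]\le C\big(\sqrt{KT}\log^3T+\mathcal C\log^2T\big).$$

In particular, the regret is $\tilde O(\sqrt{KT}+S)$ for $S$ switches and $\tilde O(\sqrt{KT}+V^{2/3}T^{1/3})$ for variation $V$. The second bound is $\tilde O(\sqrt{KT})$ for all $V\le K^{3/4}T^{1/4}$.

### 3.2 Regret Analysis

The proof rests on four lemmas. The first applies to any division of time into epochs, and to any match that uses fresh randomness in Step 2. For an epoch and a fixed pair $(x,y)$, define the *gap* and the *surplus*
$$D=\sum_t\big(s_t(x)-s_t(y)\big),\qquad G=\mathbf E\sum_t\tfrac12\big(s_t(x_t)+s_t(y_t)-s_t(x)-s_t(y)\big),$$
where the sums run over the epoch. Call the match *$\epsilon$-admissible* in that epoch if, for every pair,
$$\mathbf E[\hat D-2\eta\hat D^2]\ge D-\epsilon\qquad\text{and}\qquad\mathbf E[\hat D+2\eta\hat D^2]\le D+G+\epsilon.\tag{3}$$
Thus the estimate must be optimistic, and the surplus must cover its optimism and its variance.

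**Lemma 3.** *If the match in epoch $e$ is $\epsilon_e$-admissible for every $e$, then*
$$\mathbf E[R_T^s]\le\frac{K\log T}\eta+2\sum_e\epsilon_e+2.$$

The next lemma shows that the errors within a block are of second order, and that the replay earns a surplus of the same order.

**Lemma 4.** *Condition on the anchor $\tau$ of a block. Let $a=A_\tau(x,y)$, $d=s_\tau(x)-s_\tau(y)$, $\mu_r=\mathbf EX_r$ and $\omega_r=\mathbf EW_r$. Let $\delta$ be the largest distance $\|u_t-u_{t'}\|_\infty$ within the block. Then:*

*(a) $|\mu_r|\le|a|$ and $|\mu_r-a^r|\le M\delta|a|$.*

*(b) $|\omega_r-w_r(v)|\le m(\delta+\|u_\tau-v\|_\infty)$ for every utility vector $v$.*

*(c) $\big|\sum_{r\le M}\omega_r\mu_r-d\big|\le2\theta^Ma^2+C\delta|a|$.*

*(d) The replay round has expected surplus at least $\frac\kappa4a^2-C\delta^2$.*

The third lemma concerns the audits. With about one audit per epoch, plain importance weighting has second moment of order $N^2$, even if $x$ and $y$ are tied. The estimator (2) reduces this to $\tilde O(N)$ when the weights change only a few times, wherever those changes occur.

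**Lemma 5.** *Let $W_1,\dots,W_N\in[-2,2]$ and $X_1,\dots,X_N\in[-1,1]$ be independent, with mean vectors $\omega$ and $\mu$. Put $\Pi=\min_{v\in\mathbb R^N}\{1+\mathrm{sw}(v)+\|\omega-v\|_2^2\}$. The plan contains at most $\lambda/2$ blocks in expectation, and*
$$|\mathbf E\hat\Phi-\langle\omega,\mu\rangle|\le12\lambda\sqrt\Pi\,\|\mu\|_2,\qquad\mathbf E\hat\Phi^2\le CN\lambda^3\big(\|\mu\|_2^2+\lambda\Pi\big).$$

Lemmas 4 and 5 together give admissibility.

**Lemma 6.** *With $\eta$ as in Theorem 2, the match of DRA is $C\lambda^2(1+\mathcal C_e)$-admissible in a complete epoch of drift $\mathcal C_e$.*

**Proof overview.** Let $Q$ be the sum of $a^2$ over the blocks of an epoch. Up to terms of order $\lambda^2(1+\mathcal C_e)$, the replays earn $\kappa Q/4$, while bias and variance together cost at most $\kappa Q/8$. The second term of $\hat D$ adds $\kappa Q/8$ in expectation, which places the estimate between the two bounds in (3). Lemma 3 then gives regret $\tilde O(KN+T/N+\mathcal C)$. The details are in Appendix A.

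## 4 Session-Based Plackett–Luce Dueling Bandits

Suppose now that each user stays for $L$ rounds. Theorem 2 gives $\tilde O(\sqrt{KT}+T/L)$, but for short sessions we can do better. One audit gives an unbiased estimate of the weights for a whole session, and most sessions need no audit at all.

For $m\le L\le\sqrt{T/K}$, run Algorithm 1 with one epoch per session and the following match.

> **Algorithm 2: Session match**
>
> 1. Play $N=\lfloor L/m\rfloor$ blocks with the pair $(x,y)$. Play $(x,y)$ in any remaining rounds.
> 2. Audit the first block with probability $\gamma=(KL^2/T)^{1/3}$. Audit no other block.
> 3. Return
> $$\hat D=\frac LN\cdot\frac{\mathbf 1(\text{audit})}\gamma\sum_{r=1}^MW_{1,r}\sum_{n=1}^NX_{n,r}+\frac\kappa8\sum_{n=1}^NX_{n,2}.$$

**Theorem 7.** *For every session length $L$, there is an algorithm with*
$$\mathbf E[R_T]=\tilde O\big(\sqrt{KT}+(K/L)^{1/3}T^{2/3}\big).$$

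The same method applies to the utility regret
$$R_T^u=\max_i\sum_t\big[u_t(i)-\tfrac12(u_t(x_t)+u_t(y_t))\big].$$
Here the coefficients in the analogue of (1) are known, so audits are unnecessary.

**Theorem 8.** *There is a constant $L_0=L_0(B)$ such that for every $L\ge L_0$ some algorithm satisfies $\mathbf E[R_T^u]\le C\sqrt{KT\log T}$.*

For any fixed $L$, there are two populations of users that generate identically distributed sessions but have different best items in average utility [2]. Theorem 8 competes with the best item under both. The learner gains at least as much by adapting to each user as it loses to this ambiguity. Both theorems are proved in Appendix B.

## 5 Lower Bounds

We first state a lemma relating the regret of an algorithm on stationary utilities to its regret under switches. All proofs are in Appendix C.

**Lemma 9.** *Let $U$ be the worst-case expected regret of an algorithm over constant utility sequences. Then $U\ge c\sqrt{KT}$. Moreover, for every $0\le S\le T$ there is a sequence with at most $S$ switches on which*
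$$\mathbf E[R_T]\ge c\min\{S,\ T\sqrt{K/U}\}.$$

**Proof outline.** We realize a hard instance of the kind used in [15] as an average of three Plackett–Luce models. Half of the items are good and half are bad. In a random set of about $S$ rounds, all bad items move up or down together, and one hidden good item moves with them.

By symmetry, the hidden item still wins exactly half of its duels with other good items. However, it rises when the Borda score is more sensitive to utility and falls when it is less sensitive. This makes it the Borda winner by a margin of order $S$, and only duels with bad items reveal the margin.

**Lower bound for the general setting.** Either $U\ge K^{1/3}T^{2/3}$ or $T\sqrt{K/U}\ge K^{1/3}T^{2/3}$. Hence Lemma 9 gives the lower bound in the next theorem. The upper bound is the better of Theorem 2 and the guarantee $\mathbf E[R_T]\le6(K\log K)^{1/3}T^{2/3}$, which Dueling-EXP3 has for all preference sequences [15, Theorem 2].

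**Theorem 10.** *For $0\le S\le T$, the minimax expected regret over utility sequences with at most $S$ switches is*
$$\tilde\Theta\big(\min\{\sqrt{KT}+S,\ K^{1/3}T^{2/3}\}\big),$$
*with no logarithmic factor in the lower bound. The same holds over sequences with drift at most $S$.*

Choosing between the two algorithms requires knowledge of $S$, and this is unavoidable. By Lemma 9, any algorithm with $\tilde O(\sqrt{KT})$ stationary regret has regret $\tilde\Omega(K^{1/4}T^{3/4})$ on some sequence.

**Lower bound for the session setting.** Here the hidden item moves in every session, but only slightly. The analysis is more delicate, because a learner can decide whether to audit after seeing most of a session.

**Theorem 11.** *For every $L$ and every algorithm, there is a sequence with sessions of length $L$ on which*
$$\mathbf E[R_T]\ge c\Big(\sqrt{KT}+\Big(\frac K{L\log T}\Big)^{1/3}T^{2/3}\Big).$$

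**Lower bound for transitive preferences.** Call a preference matrix *transitive* if it is consistent with some ordering of the items such that, whenever $i\succ j\succ k$,
$$\max\{A(i,j),A(j,k)\}\le A(i,k)\le A(i,j)+A(j,k).$$
These are the strong stochastic transitivity and the triangle inequality of [19]. Plackett–Luce matrices satisfy both.

**Theorem 12.** *Let $K=3$ and $1\le S\le T$. For every algorithm, there is a sequence of transitive matrices with at most $S$ switches on which*
$$\mathbf E[R_T]\ge c\min\{\sqrt{ST},\ T^{2/3}\}.$$

With $S=\sqrt T$ switches, the regret is therefore $\tilde\Theta(\sqrt T)$ for Plackett–Luce preferences and $\Theta(T^{2/3})$ for transitive ones.

## 6 Conclusion and Future Scopes

For Plackett–Luce dueling bandits, a switch adds only a polylogarithmic amount to the Borda regret. The rate $\sqrt{KT}$ lasts until there are about $\sqrt{KT}$ switches. The regret then grows linearly in their number until it reaches $K^{1/3}T^{2/3}$. For sessions of length $L$, the fully adversarial rate improves by a factor $L^{1/3}$, down to $\sqrt{KT}$.

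Several questions remain. We do not know the optimal dependence on the variation $V$, for which we gave only an upper bound. Our constants grow exponentially with $B$, and our guarantees hold in expectation against oblivious adversaries. It would also be interesting to treat an unknown link function, and the subsetwise feedback raised in [15].

## A Appendix for Section 3

### Proof of Lemma 3

Let $\hat g_e$ be the vector with entry $\tilde D/q_e(x)$ at $x$ and zeros elsewhere. The maximizer $q_{e+1}$ has positive entries. For any distribution $q^*$ with positive entries, its optimality condition gives
$$\eta\langle\hat g_e,q^*-q_{e+1}\rangle=\mathrm{Br}(q^*,q_e)-\mathrm{Br}(q^*,q_{e+1})-\mathrm{Br}(q_{e+1},q_e).$$
Put $v=\eta\tilde D\in[-\frac12,\frac12]$. Keeping only coordinate $x$ of the divergence,
$$\eta\langle\hat g_e,q_{e+1}-q_e\rangle-\mathrm{Br}(q_{e+1},q_e)\le\sup_{\rho>0}\{(v-1)(\rho-1)+\log\rho\}=-v-\log(1-v)\le v^2.$$

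Let $i^*$ be the best item in hindsight, and take $q^*=(1-\frac1T)\mathbf e_{i^*}+\frac1Tq_1$. Then $\mathrm{Br}(q^*,q_1)\le K\log T$. Add the two displays, sum over epochs and use $\langle\hat g_e,q_e\rangle=\tilde D_e$ to get
$$\sum_e\big(\langle\hat g_e,q^*\rangle-\tilde D_e-\eta\tilde D_e^2\big)\le\frac{K\log T}\eta.\tag{4}$$

Clipping changes the estimate by $(|\hat D|-\frac1{2\eta})_+\le\eta\hat D^2/2$. Condition on the earlier epochs. The first inequality in (3) gives
$$\mathbf E\langle\hat g_e,q^*\rangle=\sum_{x,y}q^*(x)q_e(y)\,\mathbf E[\tilde D_e\mid x,y]\ge\sum_{t\in e}\langle q^*-q_e,s_t\rangle-\epsilon_e.$$
The gap $D$ has mean zero when $x,y\sim q_e$. So the second inequality in (3) gives
$$\mathbf E[\tilde D_e+\eta\tilde D_e^2]\le\mathbf E_{x,y\sim q_e}[G]+\epsilon_e.$$
The learner's expected score in the epoch is $\sum_{t\in e}\langle q_e,s_t\rangle+\mathbf E_{x,y\sim q_e}[G]$.

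Substituting in (4) bounds the expected regret against $q^*$ by $K\log T/\eta+2\sum_e\epsilon_e$. Replacing $q^*$ by $i^*$ adds at most $2$. ∎

### Proof of Lemma 4

Changing the utilities by $\delta$ in sup norm changes each entry of $A$ by at most $\delta$. Also, a product of numbers in $[-1,1]$ is $1$-Lipschitz in each factor.

(a) The mean $\mu_r$ is $a$ times $r-1$ numbers in $[-1,1]$, each within $\delta$ of $a$.

(b) Given $j$, the mean of $W_r$ is a signed sum of two products of at most $M+1$ entries $A_t(y,j)$. Replace each entry by its value under $v$ and average over $j$. This gives $w_r(v)$, and each entry moves by at most $\delta+\|u_\tau-v\|_\infty$.

(c) Since $|a|,|z_j|\le\theta$, we have $\kappa\le(1-z_j^2)/(1+az_j)\le2$. Truncating the geometric series in (1) therefore gives
$$\Big|d-\sum_{r\le M}w_r(u_\tau)a^r\Big|=\Big|\frac aK\sum_j\frac{1-z_j^2}{1+az_j}(-az_j)^M\Big|\le2\theta^Ma^2.$$
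By (a), (b) and $|w_r|\le1$, each $\omega_r\mu_r$ is within $C\delta|a|$ of $w_r(u_\tau)a^r$.

(d) The bounds in (c) and identity (1) give $ad\ge\kappa a^2$ and $|d|\le2|a|$. Suppose $o_2$ is observed in round $t'$ and the replay is in round $t''$. The expected surplus of the replay is
$$\tfrac12A_{t'}(x,y)\big(s_{t''}(x)-s_{t''}(y)\big).$$
The two factors after $\frac12$ are within $\delta$ of $a$ and within $2\delta$ of $d$. So the surplus is at least $\frac12(\kappa a^2-4\delta|a|-2\delta^2)\ge\frac\kappa4a^2-C\delta^2$. ∎

### Proof of Lemma 5

Each $h$ has at most $\lambda$ sample sizes. Hence the expected size of the plan is at most $\sum_{h,k}k\,p(h,k)\le\lambda/2$.

*Error of one coefficient.* Fix $h$, and let $c_h=\langle h,\omega\rangle/|h|$. For $1\le l\le|h|$, let $\bar c_l$ be the sample mean in (2) and $\rho_l=\sqrt{32\lambda/l}$.

We apply Hoeffding's lemma twice. Given $W$, the difference $\bar c_l-\langle h,W\rangle/|h|$ is sub-Gaussian with variance proxy $4/l$. The difference $\langle h,W\rangle/|h|-c_h$ has variance proxy $4/|h|\le4/l$. Hence
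$$\Pr(|\bar c_l-c_h|>\rho_l)\le2e^{-l\rho_l^2/16}=2e^{-2\lambda}\le\frac1{2N^2}.$$
Outside this event, $Y_l$ lies between $0$ and $c_h$ and is within $2\rho_l$ of $c_h$. In all cases $|Y_l-c_h|\le4$. Therefore
$$l\cdot\mathbf E(Y_l-c_h)^2\le\psi_h:=\min\{|h|c_h^2,\,128\lambda\}+\frac{8|h|}{N^2}.\tag{5}$$
This also holds for $l=\frac12$, where $Y_l=0$. Note that $\psi_h\le136\lambda$.

*Summing the errors.* Let $v$ attain $\Pi$. A switch lies strictly inside at most $\lambda-1$ dyadic intervals. So at most $1+\lambda\,\mathrm{sw}(v)$ Haar vectors have $\langle h,v\rangle\ne0$. For the others, $|h|c_h^2=\langle h,\omega-v\rangle^2/|h|$, and by Parseval these terms sum to at most $\|\omega-v\|_2^2$. Thus
$$\sum_h\psi_h\le128\lambda(1+\lambda\,\mathrm{sw}(v))+\|\omega-v\|_2^2+\frac{8\lambda}N\le136\lambda^2\Pi.\tag{6}$$

*Bias.* The sum over $k$ telescopes, so $\mathbf E\hat\Phi=\sum_h\mathbf E[Y_{|h|}]\langle h,\mu\rangle$, where $Y_{|h|}$ is computed for $h$. Also $\langle\omega,\mu\rangle=\sum_hc_h\langle h,\mu\rangle$. By (5), Cauchy–Schwarz, Parseval and (6),
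$$|\mathbf E\hat\Phi-\langle\omega,\mu\rangle|\le\sum_h\sqrt{\psi_h}\,\frac{|\langle h,\mu\rangle|}{\sqrt{|h|}}\le12\lambda\sqrt\Pi\,\|\mu\|_2.$$

*Second moment.* By (5), $\mathbf E(Y_k-Y_{k/2})^2\le6\psi_h/k$. The factor $\langle h,X\rangle$ is independent of the $Y_l$, and its second moment is at most $\langle h,\mu\rangle^2+|h|$. Hence
$$\mathbf E\hat\Phi^2\le\sum_{h,k}\frac{2\lambda Nk}{|h|}\cdot\frac{6\psi_h}k\big(\langle h,\mu\rangle^2+|h|\big)\le12\lambda^2N\Big(\max_h\psi_h\cdot\|\mu\|_2^2+\sum_h\psi_h\Big).$$
The claim follows from $\psi_h\le136\lambda$ and (6). ∎

### Proof of Lemma 6

Fix the pair and condition on all anchors $\tau_1,\dots,\tau_N$. The $2N$ vectors $(X_{n,r})_r$ and $(W_{n,r})_r$ are then independent. Add a subscript $n$ to the notation of Lemma 4, and put
$$Q=\sum_na_n^2,\qquad D'=m\sum_nd_n,\qquad\Gamma=1+\mathcal C_e.$$

Let $v$ attain the drift of the epoch. If $v$ switches inside block $n$, then $\delta_n\le B$. Otherwise $\delta_n\le2\max_t\|u_t-v_t\|_\infty$, with the maximum over the block. Hence $\sum_n\delta_n^2\le C\Gamma$.

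For each $r$, compare $(\omega_{n,r})_n$ with $(w_r(v_{\tau_n}))_n$, which has at most $\mathrm{sw}(v)$ switches. By Lemma 4(a) and (b), Lemma 5 applies to $\hat\Phi_r$ with $\Pi\le C\Gamma$ and $\|\mu\|_2^2\le Q$.

*Mean.* Combine the bias bound of Lemma 5, Lemma 4(c), and Lemma 4(a) for $X_{n,2}$. This gives
$$\Big|\mathbf E\hat D-D'-\frac\kappa8Q\Big|\le2m\theta^MQ+C\sum_n\delta_n|a_n|+C\lambda\sqrt{\Gamma Q}\le\frac\kappa{16}Q+C\lambda^2\Gamma.\tag{7}$$
The last step uses $2m\theta^M\le\kappa/32$, the bound $\sum_n\delta_n|a_n|\le C\sqrt{\Gamma Q}$, and the AM–GM inequality.

*Second moment.* We have $\mathbf E(\sum_nX_{n,2})^2\le N+NQ$. Together with Lemma 5, this gives $\mathbf E\hat D^2\le CN\lambda^3(Q+\lambda\Gamma)$. For small enough $c_0$,
$$2\eta\,\mathbf E\hat D^2\le\frac\kappa{16}(Q+\lambda\Gamma).\tag{8}$$

*Surplus.* A round that plays $(x,y)$ has surplus zero, and an audit round has surplus at least $-1$. By Lemma 4(d) and the bound on the plan size, the expected surplus given the anchors is
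$$G'\ge\frac\kappa4Q-C\Gamma-m\lambda.$$

From (7) and (8) we now obtain
$$\mathbf E[\hat D-2\eta\hat D^2]\ge D'-C\lambda^2\Gamma,\qquad\mathbf E[\hat D+2\eta\hat D^2]\le D'+G'+C\lambda^2\Gamma.$$
Each anchor is uniform in its block. So averaging over the anchors turns $D'$ into $D$ and $G'$ into $G$, which proves (3). ∎

### Proof of Theorem 2

An incomplete epoch is $2mN$-admissible. Lemmas 3 and 6 and the inequality $\sum_e\mathcal C_e\le\mathcal C$ give
$$\mathbf E[R_T^s]\le C\big(KN\lambda^3\log T+\lambda^2T/N+\lambda^2\mathcal C\big).$$
If $\sqrt{T/K}\ge\log T$, then $N$ is within a factor two of $\sqrt{T/K}/\log T$ and $\lambda\le C\log T$. The theorem follows. Otherwise $T\le\sqrt{KT}\log T$ and the bound is trivial. ∎

## B Appendix for Section 4

### Proof of Theorem 7

If $L<m$, use Dueling-EXP3 [15], whose guarantee is stated in Section 5. If $L>\sqrt{T/K}$, use Theorem 2 with $\mathcal C\le T/L\le\sqrt{KT}$. In the remaining case $\gamma\le1$, and we use Algorithm 2 with $\eta=c\gamma^2/L$.

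Within a session $\delta=0$, and all blocks have the same value of $a$. Put $Q=Na^2$. Since $L\le2mN$, Lemma 4 gives
$$\Big|\mathbf E\hat D-D-\frac\kappa8Q\Big|\le2L\theta^Ma^2\le\frac\kappa{16}Q,\qquad G\ge\frac\kappa4Q-m\gamma.$$
Also $\mathbf E(\sum_nX_{n,r})^2\le N(1+Q)$, so $\mathbf E\hat D^2\le CN(1+Q)/\gamma$. For small $c$ this yields $2\eta\,\mathbf E\hat D^2\le\frac\kappa{16}\gamma(1+Q)$. The match is therefore $C\gamma$-admissible.

Treat an incomplete last session as in Algorithm 1. By Lemma 3,
$$\mathbf E[R_T^s]\le C\Big(\frac{KL\log T}{\gamma^2}+\frac{\gamma T}L+L\Big)\le C\,(K/L)^{1/3}T^{2/3}\log T.\qquad∎$$

### Proof of Theorem 8

The proof of Lemma 3 applies to any bounded scores, with a different additive constant. We use the scores $u_t/2$. The gap in one round is then
$$d=\operatorname{artanh}a=\sum_{r\text{ odd}}a^r/r.$$
The terms with $r>M$ sum to at most $\theta^{M-1}a^2/(1-\theta^2)$ in absolute value. Choose $M$ so large that $2m\theta^{M-1}/(1-\theta^2)\le\frac14$, where $m=2M+2$, and let $L_0=m$.

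Split each session into epochs with lengths $\ell\in[m,2m)$. A last session shorter than $m$ contributes only $O(1)$. In each epoch play one unaudited block, play $(x,y)$ in the other rounds, and return
$$\hat D=\ell\sum_{r\le M,\ r\text{ odd}}\frac{X_r}r+\frac{X_2}4.$$
Then $D\le\mathbf E\hat D\le D+a^2/2$. The replay gives $G=ad/2\ge a^2/2$. Since $|\hat D|\le C$, the match is $C\eta$-admissible.

Lemma 3 bounds the regret by $C(K\log T/\eta+\eta T+1)$. Take $\eta=\sqrt{K\log T/T}$. ∎

## C Appendix for Section 5

We use random oblivious sequences; a lower bound on the average regret holds for some realization. For two $\pm1$ variables with means $\mu,\mu'\in[-\frac23,\frac23]$, we use the bound
$$\mathrm{KL}\le\frac{(\mu-\mu')^2}{1-\mu'^2}\le2(\mu-\mu')^2.\tag{9}$$

### A common construction

Let $\beta=\min\{B,1\}/4$ and $g=\lceil K/2\rceil\ge2$. The items in $[g]$ are *good*. The others, at least $K/3$ in number, are *bad*.

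Take a random sequence $(\xi_t,\zeta_t)$ with $\xi_t\in\{-1,0,1\}$ and $|\zeta_t|\le\beta$. For a good item $i$ and a sign $\chi$, environment $(i,\chi)$ has
$$u_t(j)=\begin{cases}3\beta+\chi\zeta_t,&j=i,\\3\beta,&j\ne i\text{ good},\\\beta(1+\xi_t),&j\text{ bad}.\end{cases}$$
The null environment, indexed by $0$, has $\chi=0$. In all of these environments $|A_t|\le\frac12$ entrywise.

Let $Z$ count the rounds in which a bad item is played. Under the null, the good items are tied and each bad item scores at least $c$ less. Hence $\mathbf E_0Z\le C\,\mathbf E_0R_T$.

In environment $(i,\chi)$, let $i'\ne i$ be good. Put $v=\chi\zeta_t$ and $\Delta=\beta(2-\xi_t)$. Then
$$s_t(i)-s_t(i')=\frac gK\tanh\frac v2+\frac{K-g}K\Big(\tanh\frac{v+\Delta}2-\tanh\frac\Delta2\Big)=\sigma(\xi_t)\,v+O(v^2),$$
where
$$\sigma(\xi)=\frac1{2K}\Big[g+(K-g)\operatorname{sech}^2\frac{\beta(2-\xi)}2\Big]\in\Big[\frac14,\frac12\Big],\qquad\sigma(1)-\sigma(-1)\ge c.$$

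Write $\sigma_t=\sigma(\xi_t)$ and $\pi_t=\frac12(\mathbf 1(x_t=i)+\mathbf 1(y_t=i))$. Compare the learner with $i$ when $\chi=1$, and with $i'$ when $\chi=-1$. Bad items always score less than $i'$. So for some constant $C_1$,
$$\mathbf E_{i,+}R_T^s+\mathbf E_{i,-}R_T^s\ge\sum_t\Big(\mathbf E[\sigma_t\zeta_t]-C_1\mathbf E\zeta_t^2-(\mathbf E_{i,+}-\mathbf E_{i,-})[\pi_t\sigma_t\zeta_t]\Big).\tag{10}$$

### Proof of Lemma 9

Let $(\xi_t,\zeta_t)$ be i.i.d., and let $\mathbb P_0,\mathbb P_{i,\chi}$ be the laws of the learner's transcript. Suppose that
$$\epsilon:=\mathbf E[\sigma_t\zeta_t]\ge4C_1\mathbf E\zeta_t^2\qquad\text{and}\qquad\sum_{i\le g}\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\chi})\le\frac g8\quad\text{for both }\chi.\tag{11}$$
Here $\pi_t$ is independent of $(\xi_t,\zeta_t)$, so the last term in (10) is at most $\epsilon\,\mathrm{TV}(\mathbb P_{i,+},\mathbb P_{i,-})$. By Pinsker's inequality, this distance averages to at most $\frac12$ over $i$. Hence some environment has $\mathbf ER_T^s\ge\epsilon T/8$.

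*Constant utilities.* Take $\xi_t=0$ and $\zeta_t=\alpha=c\sqrt{K/T}$. Then $\epsilon\ge\alpha/4$. Each duel involves at most two items, so (9) and the chain rule bound the sum of divergences by $\alpha^2T$. Thus (11) holds for small $c$, and $U\ge c\sqrt{KT}$. This also proves the second claim when $S\le\sqrt{KT}$.

*Switching utilities.* Now let $S>\sqrt{KT}$. Let $\xi_t$ equal $1$ and $-1$ with probability $p/2$ each, and $0$ otherwise. Put $\zeta_t=\alpha\xi_t$, where $\alpha$ is a small constant. Then $\epsilon\ge cp\alpha$ and $\mathbf E\zeta_t^2=p\alpha^2$, so the first part of (11) holds.

The rounds are independent, so the law of the transcript depends only on the average matrix. In every environment, two good items are tied in that matrix. Only the entries between $i$ and a bad item differ from the null, and they differ by at most $p\alpha/2$. By (9),
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\chi})\le p^2\,\mathbf E_0Z.$$

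The null average matrix is itself a Plackett–Luce matrix, with two utility levels at a distance in $[\beta,3\beta]$. The learner behaves identically on that constant instance, so $\mathbf E_0Z\le CU$. Therefore (11) holds with
$$p=\min\{S/(8T),\ c\sqrt{K/U}\},$$
and some environment has $\mathbf ER_T^s\ge cpT$.

It remains to enforce the switch budget. The number of switches is at most twice the number of nonzero $\xi_t$, which is binomial with mean at most $S/8$. By the Chernoff bound, there are more than $S$ switches with probability at most $e^{-S/8}$. Such sequences contribute at most $2Te^{-S/8}\le2S^2e^{-S/8}\le C$ to the expected regret.

So the worst-case regret with at most $S$ switches is at least $cpT-C$. It is also at least $c\sqrt{KT}$. A convex combination of these two bounds removes the additive constant. ∎

### Proof of Theorem 11

The term $\sqrt{KT}$ follows from Lemma 9, and it dominates when $L>\sqrt{T/K}$. So assume $L\le\sqrt{T/K}$.

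Let $\xi_t$ be an independent uniform sign for each session. Put
$$\zeta_t=\alpha\xi_t,\qquad\alpha=c_1\Big(\frac K{LT\log T}\Big)^{1/3},$$
where $c_1\le\beta$ will be chosen last. Then $\alpha^2L\le c_1^2$ and $\mathbf E[\sigma_t\zeta_t]\ge c\alpha$. If $\mathbf E_0R_T\ge\alpha T$ we are done, so assume that $\mathbf E_0Z\le C\alpha T$.

We enlarge the transcript as follows. The first time in a session that the learner chooses a pair containing a bad item, the sign of that session is recorded, just before the outcome. Let $\mathbb P_0,\mathbb P_{i,\chi}$ now be the laws of the enlarged transcript.

*Divergence in one session.* Condition on the earlier sessions. Let $F$ be the event that the current sign $\xi$ is recorded. Consider the rounds before the recording, or the whole session if there is none. Among these, let $n_i$ count the duels of $i$ with another good item, and let $H_i$ be the wins minus the losses of $i$ in them.

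Given $\xi$, the likelihood ratio of these rounds with respect to the null is
$$\frac{e^{\chi\xi\alpha H_i/2}}{\cosh(\alpha/2)^{n_i}}.$$
On $F^c$ the sign stays hidden, so the numerator is replaced by its average $\cosh(\alpha H_i/2)$.

Under the null, $\xi$ is independent of $(n_i,H_i,F)$, and $\mathbf E_0H_i^2=\mathbf E_0n_i$. Using $z^2/2-z^4/12\le\log\cosh z\le z^2/2$, the divergence up to and including the recording is
$$\mathbf E_0\Big[n_i\log\cosh\frac\alpha2-\mathbf 1_{F^c}\log\cosh\frac{\alpha H_i}2\Big]\le\frac{\alpha^2}8\mathbf E_0[H_i^2\mathbf 1_F]+\frac{\alpha^4}{192}\mathbf E_0H_i^4.$$
By (9), the outcomes after the recording add at most $\alpha^2L\,\mathbb P_0(F)$ to the sum of the divergences over $i$.

*Summing over items and sessions.* We use the following inequality [11, Theorem 3.5]. A martingale in a Hilbert space that starts at zero and has increments of norm at most $b_1,b_2,\dots$ reaches norm $r$ with probability at most $2\exp(-r^2/(2\sum_tb_t^2))$.

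Under the null, $H=(H_i)_{i\le g}$ is the final value of such a martingale, with at most $L$ increments of norm at most $\sqrt2$. So $\mathbb P_0(\|H\|_2^2\ge z)\le2e^{-z/(4L)}$. Integrating this tail gives
$$\mathbf E_0\|H\|_2^4\le64L^2,\qquad\mathbf E_0[\|H\|_2^2\mathbf 1_F]\le4L\log T\cdot\mathbb P_0(F)+\frac{8L}T.$$
There are at most $2T/L$ sessions, and $F$ occurs in at most $Z$ of them. By the chain rule,
$$\sum_i\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\chi})\le C\big(\alpha^2L\log T\cdot\mathbf E_0Z+\alpha^2+\alpha^4LT\big)\le Cc_1^2K.$$

*Conclusion.* Let $\nu_0^t$ and $\nu_{i,\chi}^t$ be the laws of $(x_t,y_t,\xi_t)$. Reveal the transcript of the earlier sessions, then the current sign, then the current session up to round $t$. The chain rule and data processing give
$$\mathrm{KL}(\nu_0^t\|\nu_{i,\chi}^t)\le\mathrm{KL}(\mathbb P_0\|\mathbb P_{i,\chi})+\alpha^2L.$$
The average of this over $i$ is at most $Cc_1^2$. By Pinsker's inequality, the last term in (10) averages to at most $Cc_1\alpha$.

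The right side of (10) therefore averages to at least $\alpha T(c-C_1\alpha-Cc_1)$. For small enough $c_1$ this is $\Omega(\alpha T)$, as required. ∎

### Proof of Theorem 12

Use sessions of length $L=\lceil T/S\rceil$. Let $\xi_t$ be an independent uniform sign for each session, and let $\chi$ be one more uniform sign, fixed for all time. With $\epsilon=\frac1{20}\min\{L^{-1/2},T^{-1/3}\}$, define
$$A_t(1,2)=\epsilon\xi_t,\qquad A_t(1,3)=\tfrac12+\tfrac\epsilon4(\xi_t+\chi),\qquad A_t(2,3)=\tfrac12-\tfrac\epsilon4(\xi_t+\chi).$$
Since $A_t(1,3)-A_t(2,3)\in\{0,A_t(1,2)\}$, every matrix is transitive, with item $3$ last. The scores satisfy
$$3s_t(1)=\tfrac12+\tfrac\epsilon4(5\xi_t+\chi),\qquad3s_t(2)=\tfrac12-\tfrac\epsilon4(5\xi_t+\chi),\qquad3s_t(3)=-1.$$

Let $\pi_t\in[-1,1]$ now be the fraction of the pair $(x_t,y_t)$ equal to item $1$ minus the fraction equal to item $2$. Let $Z$ count the rounds that use item $3$. Comparing with item $1$ if $\chi=1$, and with item $2$ otherwise, gives
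$$3\,\mathbf ER_T^s\ge\frac{\epsilon T}4+\frac34\mathbf EZ-\frac\epsilon4\sum_t\mathbf E[\pi_t(5\xi_t+\chi)].$$

Condition on all signs except that of the current session. Flipping it affects at most $L$ earlier outcomes and changes each mean by at most $2\epsilon$. By (9) and Pinsker's inequality, $\mathbf E[\pi_t\xi_t]\le2\epsilon\sqrt L$.

Given all session signs, flipping $\chi$ affects only duels with item $3$, and changes their means by at most $\epsilon/2$. The resulting divergence is at most $\frac{\epsilon^2}2\mathbf E[Z\mid\chi=1]\le\epsilon^2\mathbf EZ$. Hence $\mathbf E[\pi_t\chi]\le\epsilon\sqrt{\mathbf EZ}$.

Substituting, and minimizing over the value of $\mathbf EZ$,
$$3\,\mathbf ER_T^s\ge\frac{\epsilon T}4\big(1-10\epsilon\sqrt L\big)+\frac34\mathbf EZ-\frac{\epsilon^2T}4\sqrt{\mathbf EZ}\ge\frac{\epsilon T}8-\frac{\epsilon^4T^2}{48}\ge\frac{\epsilon T}9.$$
Since $L\le2T/S$, this is $\Omega(\min\{\sqrt{ST},T^{2/3}\})$. ∎
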